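# A classification of the label noise that a single loss function can tolerate under class imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust loss functions are meant to learn from noisy labels without knowing the noise matrix. Under class imbalance they must also reach an error below the frequency of the rare classes. In this paper, we ask for which families of noise matrices one loss function can do both, in the sense that every stationary point of the noisy risk of a linear model is accurate on data with a given margin. All continuously differentiable losses are allowed, convex or not, with any number of classes. We prove that a compact family in general position is tolerable if and only if, for any two members $T,T'$, one of $T'T^{-1}$ and $TT'^{-1}$ has no positive entry off the diagonal. For every family with this property we construct the loss function explicitly. With no general position assumption, no loss can tolerate two independent noise parameters. When each of $K+1$ classes has its own flip rate, we determine the optimal error up to factors independent of the family, and show that $\Theta(\varepsilon^{-K})$ different losses are needed to reach error $\varepsilon$ for all rates.

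**Keywords:** Loss function; Noisy label learning; Class imbalance; Class conditional noise; Gradient analysis

## 1. Introduction

Distant supervision produces large training sets for relation extraction by aligning text with a knowledge base. These training sets have two defects. Many labels are wrong, at unknown rates that depend on the class. Moreover, almost all samples are negative. Deng et al. (2021) report that over 96% of the entity pairs in the distantly labeled DocRED data are negative, and that the median label has frequency $1.67\times10^{-4}$. A guarantee of 1% error therefore says nothing about most relations.

Deng et al. (2021) looked for one loss function that addresses both defects. They bounded the effect of noise on the global minimizer, measured the effect of imbalance by a turning value, and optimized over losses that depend on the probability of the given label. They also suggested that the other labels' probabilities might give more robustness. This leaves open how much unknown noise any loss function can handle, when the solutions found by gradient training must be accurate on rare classes.

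Existing work follows two strategies. The first uses a loss that does not depend on the noise. Symmetric losses have correct global minimizers under wide families of noise (Ghosh et al., 2017), and many variants have been designed (Ma et al., 2020; Paquin et al., 2026; Zhang & Sabuncu, 2018). For non-convex losses, these guarantees do not cover the other stationary points. Convex potentials fail under uniform noise (Long & Servedio, 2010). The unhinged loss is insensitive to such noise (van Rooyen et al., 2015), but it can be inaccurate. Long and Servedio (2022) showed this and asked which losses combine robustness with accuracy, in particular for multiple classes.

The second strategy corrects the loss with a known noise matrix (Natarajan et al., 2013; Patrini et al., 2017). For two classes, an upper bound on the noise rate is enough to reach an error near that bound (Chandrasekaran et al., 2024; Diakonikolas et al., 2019), but such an error is too large for rare classes. For three or more classes, singular noise matrices can be hard even when they are known (Diakonikolas et al., 2025), so we consider invertible ones.

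In this paper, we study the whole range between the two strategies. The designer knows the margin, the target error and a family that contains the noise matrix, and may choose any loss function. We show that a successful loss must encode the true noise matrix in its gradient at some magnitude of the logits. This magnitude is a single number, so it can index only one noise parameter. It also imposes an order on the matrices, which we identify.

The contributions are the following.

(1) We prove that no loss function tolerates two independent noise parameters, even at a margin that depends only on the number of classes (Theorem 1).

(2) We classify the tolerable families in general position: they are exactly the chains of an explicit relation between noise matrices (Theorem 4). We construct a loss function for every chain. To our knowledge, no such classification was known for either convex or non-convex losses.

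(3) We apply the results to common noise models. Class-dependent flip rates require $\Theta(\varepsilon^{-K})$ losses (Theorem 5). Cyclic pair-flip noise cannot be tolerated at even two positive rates. Losses that treat all labels alike can be robust only to nearly uniform noise.

Section 2 gives the definitions. Section 3 contains the gradient analysis, the construction and the classification. Section 4 treats common noise models, and Section 5 concludes. Proofs are in the appendices.

## 2. Preliminaries

This section defines the learning problem and the gradient quantities used later.

### 2.1. Notations and definitions

**Model:** The labels are $\{0,1,\dots,K\}$, with $K\ge1$. A sample is a pair $(X,y)$, where $X\in\mathbb R^{(K+1)\times d}$ has one feature vector for each label. Any two rows of $X$ are at Euclidean distance at most 1. The logits are $u=X\theta$ with $\|\theta\|_2\le1$.

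This is the general multiclass linear predictor (Shalev-Shwartz & Ben-David, 2014, Chapter 17). It includes a softmax layer on fixed features, as well as models that share parameters between labels. For $K=1$ it is the ordinary homogeneous linear classifier. The radius 1 is no restriction, because a loss can rescale its argument.

Let $\Gamma_i=\{u:u_i>u_k\text{ for all }k\ne i\}$. The error of $\theta$ on the clean distribution $\mathcal D$ is $\mathbb P[X\theta\notin\Gamma_y]$. We say that $\mathcal D$ has *margin* $\gamma>0$ if some unit vector $\theta^*$ satisfies $(X\theta^*)_y-(X\theta^*)_k\ge\gamma$ almost surely for all $k\ne y$.

**Noisy label problem:** A *noise matrix* is an invertible row-stochastic matrix $T$, with $\mathbb P[\tilde y=j\mid X,y]=T_{yj}$. A *loss function* is any $\ell(u,y)$ that is continuously differentiable in $u$ and unchanged when a constant is added to all logits. It may depend on all predicted probabilities, and it may weight the classes differently. The noisy risk is $R(\theta)=\mathbb E[\ell(X\theta,\tilde y)]$.

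A point $\theta$ is *stationary* if $\langle\nabla R(\theta),\theta'-\theta\rangle\ge0$ for every $\theta'$ in the unit ball. Such points always exist, and they are the fixed points of projected gradient descent. For a convex risk they are the minimizers.

**Definition 1.** A loss is *$(\gamma,\varepsilon)$-robust to $T$* if, for every $d$ and every distribution with margin $\gamma$, every stationary point of the noisy risk has error less than $\varepsilon$.

**Class imbalance problem:** An error below $\rho^2$ gives recall at least $1-\rho$ on every class of frequency at least $\rho$. Conversely, this recall guarantee gives error at most $(K+2)\rho$. Handling every degree of imbalance in this sense is therefore the same as reaching every $\varepsilon$.

**Definition 2.** A family $\mathcal T$ of noise matrices is *tolerable* if for all $\gamma,\varepsilon>0$ there is one loss that is $(\gamma,\varepsilon)$-robust to every $T\in\mathcal T$.

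The loss may depend on $\mathcal T$, $\gamma$ and $\varepsilon$.

### 2.2. Notations for the gradient

We identify logit vectors that differ by a constant, and write $\|u\|=\max_ku_k-\min_ku_k$. For a vector $g$ whose entries sum to zero, the dual norm is $|g|=\frac12\sum_k|g_k|$. We write $e_j$ for the coordinate vectors, $T_i$ for the rows of $T$, and $\|T\|_\infty$ for the largest absolute row sum. We set $\operatorname{dist}(T,T')=\max_i|T_i-T'_i|$.

The *error term* of a sample with clean label $i$ is its expected negative gradient at the logits:

$$g_i^T(u)=-\sum_jT_{ij}\nabla\ell(u,j).$$

Its entries sum to zero. For two noise matrices,

$$g_i^{T'}(u)=\sum_jN_{ij}\,g_j^T(u),\qquad N=T'T^{-1}, \tag{1}$$

and every row of $N$ sums to 1. The following constants are used throughout and have not been optimized:

$$A=960K^3,\qquad \gamma_0=\frac1{2A},\qquad \gamma_1=\frac1{8A^2}.$$

## 3. The tolerable noise families and the proposed loss function

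Section 3.1 converts robustness into a pointwise inequality. Section 3.2 shows that a loss can absorb only one noise parameter. Section 3.3 derives the order between noise matrices. Section 3.4 constructs the loss and states the classification. In Sections 3.1–3.3 we assume $\varepsilon\le1/2$.

### 3.1. The robustness certificate

For $\gamma\le1/6$, let

$$V_i(\gamma)=\{v:\|v\|\le1/3,\ v_i-v_k\ge2\gamma\text{ for all }k\ne i\}.$$

Fix a loss. A *$(\gamma,\varepsilon)$-certificate* for $T$ is a pair $\sigma\in(0,1]$, $c>0$ such that

$$\langle g_i^T(u),\sigma v-u\rangle>c\,\big(\mathbf 1[u\notin\Gamma_i]-\varepsilon\big) \tag{2}$$

for all $i$, all $u$ with $\|u\|\le1/3$, and all $v\in V_i(\gamma)$. We call $\sigma$ its *scale*.

Inequalities of this kind are a familiar sufficient condition for the convergence of gradient methods (Chandrasekaran et al., 2024; Zhou et al., 2017). Lemma 1 shows that here one is also necessary.

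**Lemma 1.** *If a loss is $(\gamma,\varepsilon)$-robust to $T$, then $T$ has a $(\gamma,\varepsilon)$-certificate.*

The proof is in Appendix A. It uses the fact that stationarity is a linear constraint on the data distribution.

### 3.2. Gradient analysis at one scale

Fix a vector $z^i$ whose coordinates are $0,\frac1{30K},\dots,\frac K{30K}$ in some order, with the largest at $i$. Lemma 2 says that at $\sigma z^i$ the correct class has almost no gradient, while the other classes have linearly independent gradients.

**Lemma 2.** *Let $(\sigma,c)$ be a $(\gamma_0,\varepsilon)$-certificate for $T$. Fix $i$ and put $g_j=g_j^T(\sigma z^i)$.*

*(a) $|g_i|\le A\varepsilon c/\sigma$, and $|g_j|\ge c/\sigma$ for $j\ne i$.*

*(b) For any numbers $b_j\in[-1,1]$ there is $h$ with $\|h\|\le A$ and $\langle g_j,h\rangle=b_j|g_j|$ for all $j\ne i$.*

The proof is in Appendix B. It follows that the row $T_i$ can be read from the gradient of the loss at $\sigma z^i$. This resembles the recovery of a link function from a composite loss (Reid & Williamson, 2010).

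**Proposition 1.** *If $T$ and $T'$ have $(\gamma_0,\varepsilon)$-certificates with the same scale for the same loss, then $\operatorname{dist}(T,T')\le4A^2\varepsilon$.*

The scale can be chosen continuously in $T$, which gives the first theorem.

**Theorem 1.** *Let $T(\varphi)$ be a continuous $2\pi$-periodic curve of noise matrices with $\operatorname{dist}(T(\varphi),T(\varphi+\pi))\ge\Delta$ for all $\varphi$. If one loss is $(\gamma_0,\varepsilon)$-robust to every $T(\varphi)$, then*

$$\varepsilon\ge\frac{\Delta}{4A^2}.$$

*In particular, no tolerable family contains a simple closed curve, and so none contains a two-dimensional surface.*

Both proofs are in Appendix C.

### 3.3. The order between noise matrices

Most one-parameter families also fail, because matrices at different scales constrain each other.

**Definition 3.** Write $T\preceq T'$ if $T'T^{-1}$ has no positive entry off the diagonal. A family is a *chain* if any two members satisfy $T\preceq T'$ or $T'\preceq T$. It is in *general position* if $T'T^{-1}$ has no zero entry off the diagonal for every ordered pair of distinct members.

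The relation $T\preceq T'$ means that a correction designed for $T$, applied to noise $T'$, removes at least the full amount of every confusion. The same sign pattern occurs as a condition for recovering a mixing matrix in Katz-Samuels et al. (2019).

**Lemma 3.** *Let $0<\kappa\le1/(4A)$. Let $(\sigma,c)$ and $(\sigma',c')$ be $(\kappa\gamma_0,\varepsilon)$-certificates for $T$ and $T'$ for the same loss, with $\sigma\le\sigma'$. Fix $i$, and let $g_j$ and $g'_j$ be the error terms for $T$ and $T'$ at $\kappa\sigma z^i$.*

*(a) We have $\min_{l\ne i}|g_l|>0$ and $|g_i|\le A\varepsilon\min_{l\ne i}|g_l|$. Lemma 2(b) holds for $g$.*

*(b) Suppose that $\|h\|\le1$ and $h_j-h_k\ge\kappa$ for all $k\ne j$. If $j\ne i$, then $\langle g'_j,h\rangle>0$. If $j=i$, then $\langle g'_i,h\rangle\ge-2\varepsilon\min_{l\ne i}|g'_l|$. The same statements hold for $g$.*

**Theorem 2.** *Every tolerable family in general position is a chain.*

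The proofs are in Appendices D and E.

### 3.4. Construction of the loss function

The proposed loss is a corrected cross entropy (Natarajan et al., 2013; Patrini et al., 2017) whose correction matrix changes slowly with the magnitude of the logits. Small logits receive the strongest correction.

Let $T^1,\dots,T^m$ be noise matrices with $T^a\preceq T^b$ whenever $a\le b$. Put $B_a=(T^a)^{-1}$, let $L\ge\max_a\|B_a\|_\infty$, and fix $\delta\in(0,1]$. The construction has three steps.

1. Define scales and intervals by
$$\sigma_m=1,\qquad \sigma_a=\frac{\delta^2}{3L}e^{-4L/\delta}\sigma_{a+1},\qquad J_a=\Big[\frac{\delta\sigma_a}L,\frac{3\sigma_a}\delta\Big].$$

2. Choose a smooth matrix function $B(s)$, $s>0$, equal to $B_a$ on $J_a$ and constant before $J_1$ and after $J_m$. Between $J_a$ and $J_{a+1}$, let it move along the segment from $B_a$ to $B_{a+1}$ with $\|sB'(s)\|_\infty\le\delta$. This is possible because the segment has length at most $2L$ and the gap has logarithmic length $4L/\delta$.

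3. Put $\tau=\delta\sigma_1/\log(K+1)$, $p=\operatorname{softmax}(u/\tau)$, $P_j(u)=-\tau\log p_j$ and $s(u)=\sum_jP_j(u)$. The loss is
$$\ell^*(u,y)=\sum_{j=0}^K\big(B(s(u))_{yj}+3\delta\big)P_j(u). \tag{3}$$

**Theorem 3.** *Suppose that $\operatorname{dist}(T,T^a)\le\delta/(2L)$ for some $a$. For every distribution with margin $\gamma$, every stationary point of the noisy risk of $\ell^*$ under $T$ has error at most $22(K+1)\delta/\gamma$.*

The proof has three regimes. On $J_a$ the correction is nearly exact. Below $J_a$ the loss over-corrects, and the gradient still points toward the true classifier. This is the effect used with the leaky ReLU loss by Diakonikolas et al. (2019). Above $J_a$ the gradient shrinks the logits.

Theorems 2 and 3 give the main result.

**Theorem 4.** *Every compact chain of noise matrices is tolerable. A compact family in general position is tolerable if and only if it is a chain.*

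The proofs of Theorems 3 and 4 are in Appendix F.

## 4. Results on common noise models

This section applies the theory to three noise models used for evaluating robust losses. The proofs are in Appendices G and H.

### 4.1. Class-dependent flip rates

Suppose that class $i$ is flipped with probability $\eta_i$ to a uniformly chosen other label. Fix $0<\bar\eta<K/(K+1)$ and put $\bar q=1-\bar\eta(K+1)/K$. For a nonempty set $\mathcal H\subseteq[0,\bar\eta]^{K+1}$ of rate vectors, define its *width* by

$$w(\mathcal H)=\sup_{\eta,\eta'\in\mathcal H}\min\Big\{\max_i(\eta_i-\eta'_i),\ \max_i(\eta'_i-\eta_i)\Big\}.$$

The width is zero exactly when $\mathcal H$ is totally ordered coordinatewise, as it is for uniform noise. Let $\varepsilon^*(\mathcal H,\gamma)$ be the infimum of those $\varepsilon$ for which one loss is $(\gamma,\varepsilon)$-robust to all of $\mathcal H$. No general position assumption is needed here.

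**Theorem 5.** *For $\gamma\le\gamma_1$,*

$$\frac{\bar q^{\,2}}{2(K+1)A^2}\,w(\mathcal H)\ \le\ \varepsilon^*(\mathcal H,\gamma)\ \le\ \frac{88K(K+1)}{\bar q\gamma}\,w(\mathcal H). \tag{4}$$

*Consider the shortest list of losses that contains a $(\gamma,\varepsilon)$-robust loss for every rate vector in $[0,\bar\eta]^{K+1}$. For fixed $K$, $\bar\eta$ and $\gamma\le\gamma_1$, its length is $\Theta(\varepsilon^{-K})$ as $\varepsilon\to0$.*

A grid search over corrected losses uses $\Theta(\varepsilon^{-K-1})$ candidates. The best possible loss design thus removes exactly one dimension from this search.

### 4.2. A known confusion pattern with an unknown rate

The artificial class conditional noise of Deng et al. (2021) scales a fixed confusion pattern by one rate. Such a family has the form $T(\eta)=(1-\eta)I+\eta Q$, with $Q$ row-stochastic.

**Corollary 1.** *Let $Q$ be irreducible and $0<\bar\eta<1/2$.*

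*(a) The family $\{T(\eta):0\le\eta\le\bar\eta\}$ is tolerable if and only if none of its inverses has a positive entry off the diagonal. In particular, it is not tolerable if $Q$ has a zero off the diagonal.*

*(b) If $K\ge2$ and $Q$ is the cyclic shift of the labels, then no two distinct rates in $(0,1/2)$ form a tolerable family.*

### 4.3. Losses that treat all labels alike

Call a loss *label-symmetric* if it is unchanged when the logits and the label are permuted together. Cross entropy, generalized cross entropy, unweighted focal loss and the losses of Deng et al. (2021) have this property.

**Corollary 2.** *If a label-symmetric loss is $(\gamma_0,\varepsilon)$-robust to $T$, then $T$ is within distance $4A^2\varepsilon$ of a stochastic matrix whose off-diagonal entries are all equal.*

This holds even if the loss was tuned with full knowledge of $T$.

## 5. Conclusion and discussion

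When the error must be small enough to protect rare classes, a loss function can absorb at most one unknown noise parameter. In general position, it can do so exactly when the noise matrices form a chain. Using the other labels' probabilities, as Deng et al. (2021) suggested, attains this limit. Boundedness, non-convexity and class weights do not pass it.

The results have the following limits.

- Robustness refers to all stationary points. For a non-convex loss, we do not show that a particular initialization reaches a bad one.
- For $K\ge2$, the negative results use models that share parameters between labels. We have not proved them for the narrower class with a free weight vector for each label.
- Outside general position and the models of Section 4, Theorem 1 applies, but the exact classification remains open.
- The scales in Eq. (3) are exponentially far apart, and we report no experiments.

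Methods that estimate the noise matrix or couple the samples of a batch are not covered by the negative results.

## Appendix A

**Proof of Lemma 1.** For each triple $(i,u,v)$ in Eq. (2), form a sample with label $i$ whose matrix $X$ has the two columns $u$ and $v-u$. Its rows are at distance at most $\sqrt{1/9+4/9}<1$. For $\theta^*=(1,1)/\sqrt2$ we have $X\theta^*=v/\sqrt2$, so every distribution on these samples has margin $\gamma$.

At $\theta=(1,0)$ the logits are $u$. This point is stationary whenever

$$\mathbb E\langle g_i^T(u),v-u\rangle=0,\qquad \mathbb E\langle g_i^T(u),u\rangle\ge0.$$

Let $\Omega\subset\mathbb R^3$ consist of the points

$$\big(\langle g_i^T(u),v-u\rangle,\ \langle g_i^T(u),u\rangle,\ b-\varepsilon\big),$$

where $b=0$ is always allowed and $b=1$ is allowed when $u\notin\Gamma_i$. Since $\Gamma_i$ is open, $\Omega$ is compact. Its convex hull misses the closed cone $\{0\}\times[0,\infty)^2$. Otherwise there would be a distribution with a stationary point of error at least $\varepsilon$.

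Strict separation gives $\alpha\in\mathbb R$ and $\beta,c\ge0$ such that, on all of $\Omega$,

$$\langle g_i^T(u),\alpha v-(\alpha+\beta)u\rangle>c(b-\varepsilon). \tag{5}$$

By compactness we may increase $c$ slightly, so we assume $c>0$.

It remains to show that $\alpha>0$. Taking $u=0$ and $b=1$ gives $\alpha\langle g_i^T(0),v\rangle>0$. Suppose that $\langle g_i^T(0),v\rangle<0$. Take $d=1$ and the single sample $(v,i)$. Then $R'(0)>0$, so the minimum of $R$ on $[-1,0]$ is attained at a negative $\theta$. This point is stationary and has error 1, a contradiction.

Hence $\alpha>0$. Dividing Eq. (5) by $\alpha+\beta$ gives Eq. (2). □

## Appendix B

**Proof of Lemma 2.** Put $r=1/A=2\gamma_0$. Suppose that the ball of radius $r$ around $z^i+h$ lies in $V_j(\gamma_0)$. Apply Eq. (2) at $u=\sigma z^i$ and minimize over $v$ in this ball. This gives

$$\langle g_j,h\rangle>r|g_j|+\frac c\sigma\big(\mathbf 1[j\ne i]-\varepsilon\big). \tag{6}$$

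(a) The choice $j=i$, $h=0$ is admissible and gives $|g_i|\le A\varepsilon c/\sigma$. For $j\ne i$, any $v\in V_j(\gamma_0)$ has $\|v-z^i\|<1/2$. Eq. (2) then gives $|g_j|/2\ge(1-\varepsilon)c/\sigma\ge c/(2\sigma)$.

(b) Let $\|h\|=1$. Replacing $h$ by $-h$ if necessary, assume $\max_kh_k-h_i\ge1/2$. For $t\in[4/30,8/30]$, coordinate $i$ of $z^i+th$ is not the largest.

If coordinates $k\ne l$ of this vector are within $2r$ for some such $t$, then

$$|h_k-h_l|\ge\frac{30}8\Big(\frac1{30K}-2r\Big)\ge\frac1{16K}.$$

They are therefore within $2r$ only on a set of $t$ of length at most $64Kr$. There are at most $K^2$ pairs, and $64K^3r=2/30<4/30$. Hence, for some $t$, a coordinate $j\ne i$ exceeds all others by at least $2r$.

Since $\|z^i+th\|\le9/30$, the ball of radius $r$ around $z^i+th$ lies in $V_j(\gamma_0)$. Eq. (6) and $t<1$ give $\langle g_j,h\rangle>|g_j|/A$.

Thus the linear map $\Phi h=(\langle g_j,h\rangle/|g_j|)_{j\ne i}$ satisfies $\max_j|(\Phi h)_j|\ge\|h\|/A$ for all $h$. Its domain and target both have dimension $K$. It is therefore invertible, and its inverse has norm at most $A$. □

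## Appendix C

**Proof of Proposition 1.** We may assume $A^2\varepsilon\le1/2$, since all distances are at most 1. Let the certificates be $(\sigma,c)$ and $(\sigma,c')$. By symmetry, assume $c'\le c$.

Fix $i$, evaluate the error terms at $\sigma z^i$, and put $N=T'T^{-1}$ and $n=\sum_{j\ne i}|N_{ij}|$. Take $h$ from Lemma 2(b) with $b_j=\operatorname{sign}N_{ij}$. By Eq. (1), Lemma 2(a) and $|N_{ii}|\le1+n$,

$$\frac c\sigma n\le\sum_{j\ne i}|N_{ij}||g_j|=\langle g'_i-N_{ii}g_i,h\rangle\le A^2\varepsilon\frac c\sigma(2+n).$$

Hence $n\le4A^2\varepsilon$. Finally, $T'_i-T_i=\sum_{j\ne i}N_{ij}(T_j-T_i)$, so $|T'_i-T_i|\le n$. □

**Proof of Theorem 1.** Every $T(\varphi)$ has a certificate by Lemma 1. Eq. (2) consists of strict inequalities on compact sets, so a certificate remains valid for nearby $\varphi$. For fixed $\varphi$ the certificates form a convex set, because Eq. (2) is affine in $(\sigma,c)$. A partition of unity on the circle therefore gives a continuous choice $(\sigma(\varphi),c(\varphi))$.

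The function $\sigma(\varphi)-\sigma(\varphi+\pi)$ takes opposite values at $0$ and $\pi$, so it has a zero. Proposition 1 at that point gives $\Delta\le4A^2\varepsilon$. A simple closed curve satisfies the hypothesis for some $\Delta>0$, by compactness. □

## Appendix D

**Proof of Lemma 3.** (a) Since $\kappa V_j(\gamma_0)\subseteq V_j(\kappa\gamma_0)$, the pair $(\kappa\sigma,c)$ is a $(\gamma_0,\varepsilon)$-certificate for $T$. Apply Lemma 2.

(b) Put $u=\kappa\sigma z^i$ and $v=u/\sigma'+h/4$. We have $\|u/\sigma'\|\le\kappa/30$. Hence $\|v\|\le1/3$, and $v_j-v_k\ge\kappa/4-\kappa/30\ge2\kappa\gamma_0$ for $k\ne j$. Eq. (2) for $T'$ gives

$$\langle g'_j,h\rangle>\frac{4c'}{\sigma'}\big(\mathbf 1[j\ne i]-\varepsilon\big).$$

This proves the case $j\ne i$. With $h=e_l$, it also gives $|g'_l|\ge2c'/\sigma'$ for every $l\ne i$, which proves the case $j=i$. Taking $T'=T$ gives the statements for $g$. □

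## Appendix E

**Proof of Theorem 2.** Let $T\ne T'$ be members of the family. For every large $n$, choose a loss that is $(\gamma_0/n,1/n)$-robust to both, and take certificates from Lemma 1. After passing to a subsequence and possibly exchanging the matrices, the scales satisfy $\sigma\le\sigma'$. Put $N=T'T^{-1}$ and fix $i$. We show that $N_{ij}<0$ for all $j\ne i$.

Apply Lemma 3 with $\kappa=\varepsilon=1/n$. Divide the matrix with rows $g_j$ by $\max_j|g_j|$, and pass to a subsequence converging to a nonzero matrix $G$. By Eq. (1), the matrices with rows $g'_j$, divided by the same numbers, converge to $G'=NG$. The limits have three properties.

- The rows of $G$ sum to zero, and $G_i=0$ by Lemma 3(a).
- The nonzero rows of $G$ are linearly independent. Indeed, Lemma 2(b) passes to the limit because its vectors $h$ are bounded.
- Neither $G$ nor $G'$ has a positive entry off the diagonal. This follows from Lemma 3(b) with $h=\kappa e_j-(1-\kappa)e_k$, $k\ne j$.

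Let $S$ index the nonzero rows of $G$, and let $Z\ni i$ be its complement. Draw an edge from $j$ to $k$ when $G_{jk}<0$.

Every element of $S$ has a path to $Z$. Otherwise, let $S'$ be the set of elements without such a path. The rows indexed by $S'$ are supported on $S'$ and each sums to zero. They lie in a space of dimension $|S'|-1$, which contradicts independence.

For large $\lambda$, the matrix $M=I-G_{SS}/\lambda$ is substochastic, and every state has a path to a row with sum less than 1. Hence $G_{SS}^{-1}=\lambda^{-1}\sum_{k\ge0}M^k$ exists and is nonnegative. For $z\in Z$ we have $G'_{zS}=N_{zS}G_{SS}$, and so

$$N_{zS}=G'_{zS}G_{SS}^{-1}\le0. \tag{7}$$

By general position, all these entries are strictly negative.

Some $z'\in Z$ receives an edge from $S$. If $Z$ contained another element $z$, then $G'_{zz'}=N_{zS}G_{Sz'}>0$, which is impossible. Therefore $Z=\{i\}$, and Eq. (7) gives $N_{ij}<0$ for all $j\ne i$. Since $i$ was arbitrary, $T\preceq T'$. □

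## Appendix F

We first note that

$$T\preceq T'\quad\Longrightarrow\quad TT'^{-1}\text{ is row-stochastic}. \tag{8}$$

Indeed, for large $\lambda$ we can write $T'T^{-1}=\lambda(I-M)$, where $M\ge0$ has row sums $1-1/\lambda$. The inverse $\lambda^{-1}\sum_kM^k$ is nonnegative and has row sums 1.

**Proof of Theorem 3.** Put $\sigma=\sigma_a$. Fix $i$, any $u$, and $v$ with $\|v\|\le1$ and $v_i-v_k\ge\gamma$ for $k\ne i$. Write $s=s(u)$ and $C=T^aB(s)$. The rows of $C$ sum to 1, and $\|C\|_\infty\le L$.

Since $\nabla P_j=p-e_j$, differentiating Eq. (3) gives

$$-g_i^T(u)=\sum_j(C_{ij}+r_j)(p-e_j),$$

where

$$r_j=3\delta+\big((T-T^a)B(s)\big)_{ij}+\sum_k\big(TB'(s)\big)_{ik}P_k.$$

Each of the last two terms has absolute value at most $\delta$. Hence $\delta\le r_j\le5\delta$.

Let $H(p)$ be the entropy of $p$, so that $0\le\tau H(p)\le\delta\sigma$. Define

$$D_j=\langle p-e_j,u-\sigma v\rangle=P_j-\tau H(p)+\sigma\big(v_j-\langle p,v\rangle\big).$$

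Then $D_j\ge P_j-2\sigma$, and therefore

$$\langle g_i^T(u),\sigma v-u\rangle\ge\sum_jC_{ij}D_j+\delta s-10(K+1)\delta\sigma. \tag{9}$$

*Case 1: $s\in J_a$.* Here $C=I$, and $D_i\ge\sigma\gamma(1-p_i)-\delta\sigma$.

*Case 2: $s<\delta\sigma/L$.* Here $C$ is a convex combination of matrices $T^aB_b$ with $b\le a$, so its off-diagonal entries are nonpositive. Thus

$$\sum_jC_{ij}v_j=v_i+\sum_{j\ne i}C_{ij}(v_j-v_i)\ge v_i.$$

Also $\sum_jC_{ij}P_j\ge-Ls\ge-\delta\sigma$. Hence $\sum_jC_{ij}D_j\ge\sigma\gamma(1-p_i)-2\delta\sigma$.

*Case 3: $s>3\sigma/\delta$.* Here $C$ is a convex combination of matrices $T^aB_b$ with $b\ge a$, so it is row-stochastic by Eq. (8). Hence

$$\sum_jC_{ij}D_j+\delta s\ge-2\sigma+3\sigma\ge\sigma\gamma(1-p_i).$$

If $u\notin\Gamma_i$, then $p_i\le1/2$. In all three cases, Eq. (9) therefore gives

$$\langle g_i^T(u),\sigma v-u\rangle\ge\frac{\sigma\gamma}2\mathbf 1[u\notin\Gamma_i]-11(K+1)\delta\sigma.$$

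Let $\theta$ be stationary. Substitute $i=y$, $u=X\theta$ and $v=X\theta^*$, and take expectations. The left side becomes $-\langle\nabla R(\theta),\sigma\theta^*-\theta\rangle\le0$. The error is thus at most $22(K+1)\delta/\gamma$. □

**Proof of Theorem 4.** Let $\mathcal T$ be a compact chain, and put $L=\max_{T\in\mathcal T}\|T^{-1}\|_\infty$. Choose $\delta\in(0,1]$ with $22(K+1)\delta/\gamma<\varepsilon$, and a finite $\delta/(2L)$-net in $\mathcal T$.

Suppose that $T\preceq T'$. By Eq. (8) and Hadamard's inequality, $|\det T|\le|\det T'|$. Equality forces $T'T^{-1}$ to be a permutation matrix, which must be the identity because of its signs. Listing the net by increasing $|\det T|$ therefore gives $T^a\preceq T^b$ for all $a\le b$.

Theorem 3 now shows that $\mathcal T$ is tolerable. The converse in general position is Theorem 2. □

## Appendix G

**Proof of Theorem 5.** For a rate vector $\eta$, put $q_i=1-\eta_i(K+1)/K\in[\bar q,1]$. Then $T_i=q_ie_i+(1-q_i)o$, where $o$ is the uniform distribution. Let $\mu$ be the probability vector with $\mu_j$ proportional to $1/q_j$. Then $o=\sum_j\mu_jT_j$ and $\mu_j\ge\bar q/(K+1)$.

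For a second rate vector $\eta'$, the rows of $N=T'T^{-1}$ are

$$N_i=\frac{q'_i}{q_i}e_i+\Big(1-\frac{q'_i}{q_i}\Big)\mu. \tag{10}$$

Consequently, $T\preceq T'$ if and only if $\eta'\le\eta$ coordinatewise. We also have $|N_{ij}|\le1/\bar q$, $\|T^{-1}\|_\infty\le2/\bar q$ and $\operatorname{dist}(T,T')=\max_i|\eta_i-\eta'_i|$.

*Lower bound.* Put $\Lambda=2(K+1)A^2/\bar q^{\,2}$. Suppose that one loss is $(\gamma,\varepsilon)$-robust, and hence $(\gamma_1,\varepsilon)$-robust, to $\eta$ and $\eta'$. We may assume $A\varepsilon\le1$, since otherwise $w(\mathcal H)\le\Lambda\varepsilon$ is trivial. Name the vectors so that $\sigma\le\sigma'$. We show that $\eta'_i-\eta_i\le\Lambda\varepsilon$ for every $i$.

Apply Lemma 3 with $\kappa=1/(4A)$. Choose $h$ with $\|h\|\le A$ and $\langle g_j,h\rangle=-|g_j|$ for all $j\ne i$. Let $l$ maximize $h_l$ over $l\ne i$.

If $h_i-h_l<1/2$, then Lemma 3(b) applies to $(h+e_l)/(2A)$ and gives $\langle g_l,h+e_l\rangle>0$. This is false, because $\langle g_l,e_l\rangle\le|g_l|$. Hence $h_i-h_l\ge1/2$, and Lemma 3(b) applies to $h/(2A)$ with $j=i$.

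Put $F=\sum_{j\ne i}|g_j|>0$. Then $|g_i|\le A\varepsilon F\le F$, and Eq. (1) gives $|g'_j|\le2F/\bar q$ for all $j$. Thus

$$\langle g'_i,h\rangle\ge-8A\varepsilon F/\bar q.$$

Suppose that $\xi=1-q'_i/q_i>0$, since otherwise $\eta'_i\le\eta_i$. Then $0<N_{ii}\le1$, and Eqs. (1) and (10) give

$$\langle g'_i,h\rangle\le A^2\varepsilon F-\frac{\xi\bar q}{K+1}F.$$

The two inequalities yield $\eta'_i-\eta_i\le\xi\le\Lambda\varepsilon$. Hence $w(\mathcal H)\le\Lambda\varepsilon$.

*Upper bound.* Write $w=w(\mathcal H)$. Let $\eta',\eta\in\mathcal H$ satisfy $\sum_j\eta'_j\le\sum_j\eta_j$. Either $\eta'\le\eta+w$ or $\eta\le\eta'+w$ coordinatewise. In the second case,

$$\eta'_i-\eta_i\le\sum_{j\ne i}(\eta_j-\eta'_j)\le Kw.$$

Thus $\eta'\le\eta+Kw$ in both cases.

Let $\hat\eta$ be the coordinatewise supremum of all $\eta'\in\mathcal H$ whose sum is at most that of $\eta$. The vectors $\hat\eta$ form a chain, and $\eta\le\hat\eta\le\eta+Kw$. Apply Theorem 3 to a sufficiently fine finite net of this chain, with $L=2/\bar q$ and $\delta$ slightly larger than $2LKw$. This gives the upper bound in Eq. (4). If $2LKw\ge1$, that bound is trivial.

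*Number of losses.* Consider a grid of spacing $\Delta$ in the cube, with $n=\lfloor\bar\eta/\Delta\rfloor+1$ values in each coordinate.

Its coordinate sums take at most $(K+1)n$ values, so at least $n^K/(K+1)$ grid points have the same sum. Any two of these form a set of width at least $\Delta$. For $\Delta=2\Lambda\varepsilon$, no loss is robust to two of them.

Conversely, the grid is covered by at most $(K+1)n^K$ lines parallel to $(1,\dots,1)$, and the grid points on each line form a chain. When $\Delta$ is a sufficiently small constant multiple of $\varepsilon$, Theorem 3 gives one loss that is robust to all rates within $\Delta$ of such a chain. □

## Appendix H

**Proof of Corollary 1.** For $0<\eta<1/2$ and $x=\eta/(1-\eta)$,

$$T(\eta')T(\eta)^{-1}=\frac{\eta'}\eta I+\Big(1-\frac{\eta'}\eta\Big)T(\eta)^{-1},\qquad T(\eta)^{-1}=\frac1{1-\eta}\sum_{n\ge0}(-x)^nQ^n. \tag{11}$$

(a) If no inverse has a positive off-diagonal entry, then Eq. (11) gives $T(\eta)\preceq T(\eta')$ for $\eta'<\eta$. Theorem 4 applies.

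Now suppose that $T(\eta)^{-1}$ has a positive off-diagonal entry. Its diagonal is positive, because $T(\eta)$ is strictly diagonally dominant with positive diagonal. It must also have a negative off-diagonal entry, since otherwise $T(\eta)^{-1}T(\eta)$ could not be diagonal. Both signs persist at nearby rates.

By irreducibility, each entry of the inverse is a nonzero rational function of $\eta$. We can therefore choose two nearby rates in $(0,\bar\eta]$ at which no entry vanishes. By Eq. (11), the resulting pair is in general position and is not a chain. Theorem 2 shows that it is not tolerable.

If $Q$ has an off-diagonal zero, irreducibility gives $i\ne j$ with $Q_{ij}=0$ and $(Q^2)_{ij}>0$. That entry of $T(\eta)^{-1}$ is positive for small $\eta$.

(b) For the cyclic shift, entry $(i,i+k)$ of the inverse is a positive multiple of $(-x)^k$, for $0\le k\le K$. When $K\ge2$, the off-diagonal entries are nonzero and have both signs. Eq. (11) and Theorem 2 give the claim. □

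**Proof of Corollary 2.** We may assume $\varepsilon\le1/2$. For a label-symmetric loss, a certificate for $T$ is also a certificate for $\Pi T\Pi^{-1}$, for every permutation matrix $\Pi$. By Proposition 1, all these matrices are within $4A^2\varepsilon$ of $T$. So is their average, which is stochastic and has equal off-diagonal entries. □
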